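# On What Reweighted Wake-Sleep Optimizes with Finitely Many Particles

Claude

*Autonomous unpublished manuscript*

## Abstract

Reweighted Wake-Sleep (RWS) is meant to fit an encoder by minimizing the forward Kullback-Leibler (KL) divergence. With $k$ particles its gradient is biased, and it has been unclear what the biased update optimizes. We study the expected update, with the decoder and the observation held fixed. For reparameterizable encoders, we show that it is exactly a positive combination of the per-particle gradients that make up the Importance Weighted Autoencoder (IWAE) gradient. If the log-weights are weakly convex in the encoder parameters, it ascends a smoothed IWAE bound, up to an error governed by the gap between the two largest log-weights. For isotropic Gaussian encoders and smooth dissipative posteriors in dimension $d$, including multimodal ones, the error in squared gradient norm is $O(\log^2 d\,\sqrt{d/\log k})$ on a scale of $d$, for all $2\le k\le e^{O(d)}$. If the posterior is also strongly log-concave and $\log k$ is of order $d$, we locate the limit to within $O(d^{1/4})$ on a scale of $\sqrt d$. It is the minimizer of a Rényi divergence whose order is set by $k$. The order equals one exactly when $\log k$ is at least the smallest forward KL in the encoder family.

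## 1 INTRODUCTION

A latent variable model $p_\theta(x,z)$ is usually trained together with an encoder $q_\phi(z|x)$ that approximates its posterior. Two standard ways of fitting the encoder start from the same $k$ samples $z_i\sim q_\phi$ and weights $w_i=p_\theta(x,z_i)/q_\phi(z_i|x)$. The IWAE (Burda et al., 2016) maximizes

$$\ell_k(\phi)=\mathbb E[\hat\ell_k(\phi)],\qquad \hat\ell_k(\phi)=\log\Big(\frac1k\sum_{i=1}^k w_i\Big),\tag{1}$$

which for $k=1$ is the evidence lower bound (ELBO). RWS (Bornschein and Bengio, 2015) aims at the forward KL instead. It estimates the gradient by self-normalized importance sampling, so its expected wake-phase update is

$$G_k(\phi)=\mathbb E\Big[\sum_{i=1}^k\bar w_i\,\nabla_\phi\log q_\phi(z_i|x)\Big],\qquad \bar w_i=\frac{w_i}{\sum_j w_j}.\tag{2}$$

The IWAE has an objective for every $k$, whereas the justification of (2) requires $k\to\infty$. Shi and Cornish (2021) point out that the bias of (2) has no ready interpretation, and remove it by multilevel Monte Carlo (MLMC). Geffner and Domke (2021) find in experiments that the bias is large in high dimension and pulls the encoder towards the reverse KL minimizer.

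In this work we give the bias an interpretation: under the conditions below, RWS approximately ascends the IWAE bound. Section 3 proves an exact identity for (2). Section 4 turns it into an approximate Lyapunov inequality for weakly convex log-weights, and shows that the error is of lower order for isotropic Gaussian encoders of smooth, dissipative, high-dimensional posteriors. Section 5 adds strong log-concavity and locates the limit of RWS when $\log k$ is proportional to the dimension. Section 6 returns to MLMC. Proofs of the theorems are in the Appendix.

## 2 BACKGROUND AND RELATED WORK

### 2.1 Setup and Problem Statement

Fix $x$, $\theta$ and $k\ge2$. Write $p(z)=p_\theta(x,z)$, $\pi(z)=p_\theta(z|x)$ and $q_\phi(z)=q_\phi(z|x)$, all assumed positive. The encoder is reparameterizable: $z_i=h_\phi(\epsilon_i)$ for i.i.d. noise $\epsilon_i$. Define

$$f(\phi,\epsilon)=\log p(h_\phi(\epsilon))-\log q_\phi(h_\phi(\epsilon)),\qquad f_i(\phi)=f(\phi,\epsilon_i)=\log w_i .$$

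We assume that $q_\phi(z)$ and $f(\phi,\epsilon)$ are continuously differentiable in $\phi$, with gradients dominated, locally in $\phi$, by integrable functions of $z$ and of $\epsilon$ respectively. Then

$$\nabla\ell_k(\phi)=\mathbb E\Big[\sum_i\bar w_i\nabla f_i(\phi)\Big].\tag{3}$$

We study the field $G_k$ and its flow

$$\dot\phi_t=G_k(\phi_t),\tag{4}$$

which is the small-step limit of the algorithm. We write $\|X\|_\nu=(\mathbb E|X|^\nu)^{1/\nu}$ and $\mu[g]=\int g\,d\mu$.

### 2.2 Earlier Analyses

For a fixed model and encoder, the bias of self-normalized importance sampling is of order $1/k$ under moment conditions; see Deligiannidis et al. (2024). In this regime RWS and the IWAE target different divergences (Domke and Sheldon, 2018; Finke and Thiery, 2019; Le et al., 2019). However, importance sampling typically needs about $\exp\mathrm{KL}(\pi\|q_\phi)$ samples (Chatterjee and Diaconis, 2018), so this regime can be out of reach in high dimension.

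With fewer samples, McNamara et al. (2024) describe a failure of RWS in which the encoder becomes too concentrated. Daudel et al. (2023) and Daudel and Roueff (2024) study the collapse of IWAE-type bounds and their gradients in high dimension, under log-normal or near log-normal assumptions on the weights.

The closest identity to ours is due to Tucker et al. (2019). They write (2) with weights $\bar w_i(1-\bar w_i)$ on path derivatives, which omit the score term of $\nabla f_i$. We need the full gradients $\nabla f_i$, since these control the values of $f_i$. To our knowledge, no earlier work identifies a function that (2) approximately ascends for general smooth models.

We borrow two ideas. The Moreau envelope was used as a Lyapunov function for weakly convex minimization by Davis and Drusvyatskiy (2019). The freezing of a sum of random exponentials at a temperature set by $\log k$ comes from the random energy model (Derrida, 1981; Ben Arous et al., 2005).

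## 3 A PATHWISE FORM OF THE RWS UPDATE

### 3.1 Definition

For $0<u<1$, let

$$a(u)=\frac{u\log(1/u)}{1-u}-u,\qquad A=\sum_{i=1}^k a(\bar w_i),\qquad c(\phi)=\mathbb E[A].$$

The series $a(u)/u=\sum_{j\ge1}(1-u)^j/(j+1)$ shows that

$$\tfrac12u(1-u)\le a(u)\le u\log(1/u).\tag{5}$$

In particular $0<A\le\log k$.

### 3.2 The Identity

**Theorem 1.** *In the setting of Section 2.1,*

$$G_k(\phi)=\mathbb E\Big[\sum_{i=1}^k a(\bar w_i)\nabla f_i(\phi)\Big].\tag{6}$$

Comparing (6) with (3), both methods move so as to increase the log-weights of their particles. They differ in an overall speed $A$, and in using the probabilities $a(\bar w_i)/A$ in place of $\bar w_i$. Since $a(u)/u$ grows only logarithmically as $u\to0$, the two probability vectors favour much the same particles. The next section quantifies this.

## 4 RWS AS APPROXIMATE IWAE ASCENT

### 4.1 Theoretical Guarantees for General Encoders

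Let $\Gamma(\phi)$ be the difference between the largest and second largest of $f_1(\phi),\dots,f_k(\phi)$.

**Assumption 1.** $\Phi$ is a compact convex set of parameters, and $\gamma\ge1$, $H>0$ and $\nu\ge\log(112\gamma\log(ek))$ satisfy:

(a) $\|\Gamma(\phi)\|_\nu\le\gamma$ for all $\phi\in\Phi$;

(b) $f(\phi,\epsilon)+\frac12\mathsf H(\epsilon)\|\phi\|^2$ is convex on $\Phi$, for some $\mathsf H\ge0$ with $e\,\|\max_i\mathsf H(\epsilon_i)\|_\nu\le H$.

Condition (b) is a one-sided bound on second derivatives. It requires no concavity of the model.

**Theorem 2.** *Under Assumption 1, let $\delta=C_0\nu\gamma$, where $C_0$ is an absolute constant. For all $\phi,y\in\Phi$, we have $c(\phi)\ge1/(112\gamma)$ and*

$$\ell_k(y)\ \ge\ \ell_k(\phi)+\Big\langle\frac{G_k(\phi)}{c(\phi)},\,y-\phi\Big\rangle-\frac H2\|y-\phi\|^2-\delta.\tag{7}$$

Thus $G_k/c$ is an approximate subgradient of the IWAE bound. It need not be close to $\nabla\ell_k$ at every point, because $\ell_k$ can have sharp convex corners where dominance passes between modes. We therefore smooth the bound:

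$$M(\phi)=\min_{y\in\Phi}\big\{\ell_k(y)+H\|y-\phi\|^2\big\}.$$

Let $\hat\phi$ denote the minimizer.

**Theorem 3.** *Under Assumption 1, $\hat\phi$ is unique and $M$ is continuously differentiable, with $\nabla M(\phi)=2H(\phi-\hat\phi)$. This gradient equals $\nabla\ell_k(\hat\phi)$ whenever $\hat\phi$ is interior to $\Phi$. In the interior of $\Phi$, the functions $M$ and $\ell_k$ have the same stationary points. For every $\phi\in\Phi$,*

$$\langle\nabla M(\phi),G_k(\phi)\rangle\ \ge\ \frac{c(\phi)}2\Big(\|\nabla M(\phi)\|^2-4H\delta\Big).\tag{8}$$

So the flow (4) strictly increases the smoothed IWAE bound wherever $\|\nabla M\|^2>4H\delta$, and it has no fixed point there.

The "sticking the landing" update (Roeder et al., 2017) is the other encoder gradient debiased by Shi and Cornish (2021). It deletes the score term from (3), so its mean is $\nabla\ell_k+G_k$. Since $\nabla\ell_k$ satisfies (7) with no error term, (7) and (8) also hold for this update, with $c+1$ in place of $c$.

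### 4.2 High-Dimensional Models

We now take $q_\phi=\mathcal N(m,s^2I_d)$ with parameter $\phi=(m,\sqrt d\,s)$. Euclidean distance between parameters is then the Wasserstein distance $W_2$ between encoders.

**Assumption 2.** For some $B\ge1$, the function $U=-\log p$ is $C^2$ and satisfies, for all $z$,

$$\|\nabla^2U(z)\|_{\rm op}\le B,\qquad |\nabla U(0)|\le B\sqrt d,\qquad z\cdot\nabla U(z)\ge|z|^2/B-Bd.$$

Also $\log k\le Bd$, and the flow starts at a point with $\|\phi_0\|\le B\sqrt d$ and $s\ge1/B$.

This covers a standard Gaussian prior with any $C^2$ decoder whose log-likelihood has gradient $O(\sqrt d)$ and Hessian $O(1)$ in $z$. The posterior may have many modes. In this setting both $\|\phi\|^2$ and $\|\nabla\ell_k\|^2$ have natural scale $d$. Put

$$\delta_d=\log^2d\,\sqrt{d/\log k}.$$

**Theorem 4.** *Under Assumption 2 there are $C,H,d_0$, depending only on $B$, and compact convex sets $\mathcal R\subset\Phi$, such that the following hold for $d\ge d_0$.*

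*(i) The flow (4) stays in $\mathcal R$. Assumption 1 holds on $\Phi$ with $\delta\le C\delta_d$, and $\hat\phi$ is interior to $\Phi$ for all $\phi\in\mathcal R$.*

*(ii) $M(\phi_t)$ strictly increases whenever $\|\nabla\ell_k(\hat\phi_t)\|^2>C\delta_d$. For every $T>0$,*

$$\frac{\int_0^Tc(\phi_t)\big(\|\nabla\ell_k(\hat\phi_t)\|^2+\|\phi_t-\hat\phi_t\|^2\big)\,dt}{\int_0^Tc(\phi_t)\,dt}\ \le\ C\delta_d\Big(1+\frac dT\Big).$$

*(iii) On $\mathcal R$, $\ \|G_k/c-\nabla\ell_1\|^2\le C\log(kd)$.*

The error $\delta_d$ is $o(d)$ for every admissible $k$, and it is $O(\log^2d)$ when $\log k$ is of order $d$. By (iii), if $\log k=o(d)$ then the rescaled RWS update is the ELBO gradient up to $o(\sqrt d)$. This accounts for the pull towards the reverse KL reported by Geffner and Domke (2021).

## 5 LOCATING THE LIMIT ON THE THERMODYNAMIC PATH

### 5.1 Definition

For $0\le b\le1$, let $\pi_{b,\phi}\propto q_\phi^{1-b}\pi^b$ be the path used in thermodynamic integration (Masrani et al., 2019). The Rényi divergences, used as variational objectives by Li and Turner (2016), are

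$$D_b(\phi)=\frac1{b-1}\log\int\pi^bq_\phi^{1-b}\quad(0<b<1),\qquad D_1(\phi)=\mathrm{KL}(\pi\|q_\phi).$$

They satisfy $\nabla D_b(\phi)=-\pi_{b,\phi}[\nabla_\phi\log q_\phi]$. Similarly $G_k(\phi)=\tilde q_\phi[\nabla_\phi\log q_\phi]$, where $\tilde q_\phi$ is the law of one particle selected with probabilities $\bar w_i$. Define

$$\beta(\phi)=\max\{b\in(0,1]:\ \mathrm{KL}(\pi_{b,\phi}\|q_\phi)\le\log k\}.$$

Informally, this is how far along the path $k$ particles can reach.

### 5.2 Theoretical Guarantees

**Theorem 5.** *Suppose that Assumption 2 holds, $\nabla^2U\succeq I/B$ and $\log k\ge d/B$. There are $C,d_0$, depending only on $B$, such that the following hold for $d\ge d_0$.*

*(i) For $\phi\in\mathcal R$ and $b=\beta(\phi)$,*

$$\mathrm{KL}(\tilde q_\phi\|\pi_{b,\phi})\le C\sqrt d,\qquad \|G_k(\phi)+\nabla D_b(\phi)\|\le Cd^{1/4}.$$

*(ii) For each $b\in(0,1]$, $D_b$ has a unique minimizer $\phi^{(b)}$. If $\log k\ge\min_\phi\mathrm{KL}(\pi\|q_\phi)$, set $\beta_*=1$. Otherwise there is a unique solution $b=\beta_*\in(0,1)$ of*

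$$\mathrm{KL}\big(\pi_{b,\phi^{(b)}}\,\big\|\,q_{\phi^{(b)}}\big)=\log k.\tag{9}$$

*(iii) The flow (4) satisfies*

$$\limsup_{t\to\infty}\|\phi_t-\phi^{(\beta_*)}\|\le Cd^{1/4}.$$

The threshold in (ii) depends on the best encoder in the family, not on the initial one. RWS therefore approaches the forward KL minimizer even from a start at which $k$ is exponentially too small for importance sampling, provided $k$ suffices at the optimum.

### 5.3 Gaussian Example

Let $\pi$ be a centred Gaussian with diagonal variances $\sigma_j^2$. Then $\phi^{(b)}$ has $m=0$. With $r_j=(1-b+bs^2/\sigma_j^2)^{-1}$, stationarity and (9) read

$$\sum_jr_j=d,\qquad-\tfrac12\sum_j\log r_j=\log k.$$

Suppose half of the variances equal $1$ and half equal $9$. The reverse KL is minimized at $s^2=1.8$ and the forward KL at $s^2=5$. With $k\sim(4/3)^{d/4}$ particles, $\beta_*\to1/2$, and RWS settles at $s^2=3+o(1)$ as $d\to\infty$. The order reaches one at $k=(5/3)^{d/2}$. So an exponential number of particles can leave RWS far from both KL minimizers.

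## 6 CONSEQUENCES FOR MULTILEVEL DEBIASING

The single-sample and Russian roulette estimators of Shi and Cornish (2021) add reweighted level differences to a one-particle estimate. For RWS, the difference at level $j\ge0$ has mean $G_{2^{j+1}}-G_{2^j}$. A level at least $n$ is drawn with probability $(1-r)^n$, where $r>1/2$ ensures finite expected cost.

**Proposition 6.** *Let $k=2^n$, and delete the levels $j\ge n$ from either estimator. The result is unbiased for $G_k$. A run that draws $T$ untruncated estimates coincides with the corresponding truncated run with probability at least $1-T/k$.*

*Proof.* The means telescope to $G_{2^n}$. With shared randomness, the runs differ only if a level at least $n$ is drawn, which has probability at most $T2^{-n}$. ∎

Theorems 4 and 5 therefore describe the mean flow of truncated MLMC too. Under the conditions of Theorem 5, the truncation level selects a Rényi order. Under Assumption 2, an untruncated run of length $e^{o(d)}$ agrees with high probability with a run whose rescaled drift on $\mathcal R$ is the ELBO gradient up to $o(\sqrt d)$. This statement concerns the drift and does not bound the noise.

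## 7 CONCLUSION

For weakly convex log-weights, the expected RWS update approximately ascends a smoothed IWAE bound. For isotropic Gaussian encoders of smooth, strongly log-concave posteriors, and exponentially many particles, it approaches a Rényi projection whose order is set by $k$.

Our dynamical results concern the mean flow for one observation and a fixed decoder. With amortization, (7) holds for each observation under Assumption 1, but the factors $c$ differ between observations, and we do not claim a common Lyapunov function. Finite step sizes, joint decoder training, and versions of Theorems 4 and 5 with coordinatewise variances are not covered.

## References

N. Alon and R. Yuster. The 123 theorem and its extensions. *J. Combin. Theory A*, 72, 1995.

D. Bakry, I. Gentil, and M. Ledoux. *Analysis and Geometry of Markov Diffusion Operators*. Springer, 2014.

G. Ben Arous, L. Bogachev, and S. Molchanov. Limit theorems for sums of random exponentials. *Probab. Theory Related Fields*, 132, 2005.

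J. Bornschein and Y. Bengio. Reweighted wake-sleep. *ICLR*, 2015.

S. Boucheron, O. Bousquet, G. Lugosi, and P. Massart. Moment inequalities for functions of independent random variables. *Ann. Probab.*, 33, 2005.

Y. Burda, R. Grosse, and R. Salakhutdinov. Importance weighted autoencoders. *ICLR*, 2016.

S. Chatterjee and P. Diaconis. The sample size required in importance sampling. *Ann. Appl. Probab.*, 28, 2018.

D. Cordero-Erausquin, M. Fradelizi, and B. Maurey. The (B) conjecture for the Gaussian measure of dilates of symmetric convex sets and related problems. *J. Funct. Anal.*, 214, 2004.

K. Daudel, J. Benton, Y. Shi, and A. Doucet. Alpha-divergence variational inference meets importance weighted auto-encoders: Methodology and asymptotics. *JMLR*, 24, 2023.

K. Daudel and F. Roueff. Learning with importance weighted variational inference. arXiv:2410.12035, 2024.

D. Davis and D. Drusvyatskiy. Stochastic model-based minimization of weakly convex functions. *SIAM J. Optim.*, 29, 2019.

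G. Deligiannidis, P. E. Jacob, E. M. Khribch, and G. Wang. On importance sampling and independent Metropolis-Hastings with an unbounded weight function. arXiv:2411.09514, 2024.

B. Derrida. Random-energy model: An exactly solvable model of disordered systems. *Phys. Rev. B*, 24, 1981.

J. Domke and D. Sheldon. Importance weighting and variational inference. *NeurIPS*, 2018.

A. Finke and A. Thiery. On importance-weighted autoencoders. arXiv:1907.10477, 2019.

T. Geffner and J. Domke. Empirical evaluation of biased methods for alpha divergence minimization. arXiv:2105.06587, 2021.

T. A. Le, A. Kosiorek, N. Siddharth, Y. W. Teh, and F. Wood. Revisiting reweighted wake-sleep for models with stochastic control flow. *UAI*, 2019.

Y. Li and R. Turner. Rényi divergence variational inference. *NeurIPS*, 2016.

V. Masrani, T. A. Le, and F. Wood. The thermodynamic variational objective. *NeurIPS*, 2019.

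D. McNamara, J. Loper, and J. Regier. Sequential Monte Carlo for inclusive KL minimization in amortized variational inference. arXiv:2403.10610, 2024.

G. Roeder, Y. Wu, and D. Duvenaud. Sticking the landing: Simple, lower-variance gradient estimators for variational inference. *NeurIPS*, 2017.

Y. Shi and R. Cornish. On multilevel Monte Carlo unbiased gradient estimation for deep latent variable models. *AISTATS*, 2021.

G. Tucker, D. Lawson, S. Gu, and C. Maddison. Doubly reparameterized gradient estimators for Monte Carlo objectives. *ICLR*, 2019.

## APPENDIX

## A PROOF OF THEOREM 1

Let $J(r)=r\log(1+1/r)$. Direct computation gives

$$J(r)-rJ'(r)=\frac r{1+r},\qquad rJ'(r)=a\Big(\frac r{1+r}\Big).$$

These two functions and $J$ itself are bounded. For a constant $S>0$,

$$\int q_\phi(z)\,J\Big(\frac{p(z)}{S\,q_\phi(z)}\Big)dz=\mathbb E\,J\big(e^{f_1(\phi)}/S\big).$$

Differentiate both sides in $\phi$, as the domination assumption allows:

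$$\mathbb E\Big[\frac{w_1}{w_1+S}\nabla_\phi\log q_\phi(z_1)\Big]=\mathbb E\Big[a\Big(\frac{w_1}{w_1+S}\Big)\nabla f_1(\phi)\Big].$$

This holds for every $S>0$. We may therefore substitute $S=\sum_{j\ne1}w_j$, which is independent of $\epsilon_1$, and average. Summing over the $k$ exchangeable particles gives (6). ∎

## B PROOFS OF THEOREMS 2 AND 3

We use the following consequence of Boucheron et al. (2005, Theorems 2 and 4). Let $F$ and $Y\ge0$ be functions of independent variables, and let $F_i'$ be $F$ with variable $i$ resampled. If $\sum_i(F-F_i')_+^2\le Y^2$, then $\|F-\mathbb EF\|_\nu\le C\nu\|Y\|_\nu$ for $\nu\ge2$, with $C$ absolute.

**Lemma 7.** *Under Assumption 1(a), for all $\phi\in\Phi$,*

$$c(\phi)\ge\frac1{112\gamma},\qquad\|\hat\ell_k(\phi)-\ell_k(\phi)\|_\nu\le C\nu\gamma,$$

*with $C$ absolute.*

*Proof.* Break ties between log-weights by independent uniform marks. Given the indices of the top two and the marked values of the others, the top two log-weights $X,X'$ are i.i.d. Put $p_j=\mathbb P(j\le X<j+1)$ under this conditioning. For an integer $n\ge1$,

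$$\mathbb P(|X-X'|\le n)\le\sum_{|i-j|\le n}p_ip_j\le(2n+1)\sum_jp_j^2\le(2n+1)\,\mathbb P(|X-X'|\le1).$$

This is a simple form of an inequality of Alon and Yuster (1995). Remove the conditioning and take $n=\lceil2\gamma\rceil$. Markov's inequality gives $\mathbb P(\Gamma\le n)\ge1/2$, so $\mathbb P(\Gamma\le1)\ge1/(14\gamma)$. On $\{\Gamma\le1\}$ we have $\max_i\bar w_i\le e/(1+e)$, and (5) gives $A\ge1/8$. This proves the first claim.

Resampling $\epsilon_i$ lowers $\hat\ell_k$ by at most $-\log(1-\bar w_i)$. For the top particle this is at most $\log(1+e^\Gamma)\le\Gamma+\log2$. Every other particle has $\bar w_i\le1/2$, so its decrease is at most $2\bar w_i\log2$, and the squares of these bounds sum to at most $1$. Apply the moment inequality with $Y=\Gamma+2$. ∎

**Proof of Theorem 2.** Fix $\phi,y\in\Phi$. All weights below are evaluated at $\phi$. Let $b_i=a(\bar w_i)/A$. Jensen's inequality and Assumption 1(b) give

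$$\begin{aligned}\hat\ell_k(y)-\hat\ell_k(\phi)&=\log\sum_i\bar w_i\,e^{f_i(y)-f_i(\phi)}\\&\ge\sum_ib_i\big(f_i(y)-f_i(\phi)\big)-\mathrm{KL}(b\|\bar w)\\&\ge\Big\langle\sum_ib_i\nabla f_i(\phi),\,y-\phi\Big\rangle-\frac{\max_i\mathsf H(\epsilon_i)}2\|y-\phi\|^2-\mathrm{KL}(b\|\bar w).\end{aligned}\tag{10}$$

Let $\mathbb Q$ be the law of $(\epsilon_1,\dots,\epsilon_k)$ with density $A/c$ relative to the original law. By Theorem 1,

$$\mathbb E_{\mathbb Q}\sum_ib_i\nabla f_i=G_k/c.$$

The density of $\mathbb Q$ is at most $\rho:=\log(ek)/c$. By Lemma 7 and the choice of $\nu$, $\rho\le e^\nu$. Hence for any random variable $X$,

$$\mathbb E_{\mathbb Q}|X|\le(\mathbb E_{\mathbb Q}|X|^\nu)^{1/\nu}\le e\|X\|_\nu .$$

It follows that $\mathbb E_{\mathbb Q}\max_i\mathsf H(\epsilon_i)\le H$. Using Lemma 7 at both $y$ and $\phi$, it also follows that

$$\mathbb E_{\mathbb Q}[\hat\ell_k(y)-\hat\ell_k(\phi)]\le\ell_k(y)-\ell_k(\phi)+2eC\nu\gamma.$$

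It remains to bound the KL term. By Jensen's inequality, (5), and the concavity of $u\log^2(e/u)$ on $(0,1]$,

$$\mathrm{KL}(b\|\bar w)\le\log\sum_i\frac{b_i^2}{\bar w_i}\le\log\frac{\sum_i\bar w_i\log^2(e/\bar w_i)}{A^2}\le2\log\frac{\log(ek)}A .$$

Since $\mathbb E_{\mathbb Q}[1/A]=1/c$, another use of Jensen's inequality gives $\mathbb E_{\mathbb Q}\mathrm{KL}(b\|\bar w)\le2\log\rho\le2\nu$. Taking $\mathbb Q$-expectations in (10) proves (7). ∎

**Proof of Theorem 3.** Inequality (10) holds for any probability vector $b$. Take $b=\bar w$ and average under the original law. This gives (7) with $\nabla\ell_k$ in place of $G_k/c$ and with no error term, so $\ell_k+\frac H2\|\cdot\|^2$ is convex on $\Phi$.

The objective defining $M$ is therefore $H$-strongly convex, and $\hat\phi$ is unique and continuous in $\phi$. Danskin's theorem gives $\nabla M(\phi)=2H(\phi-\hat\phi)$. The statements about interior points follow from the first-order optimality condition.

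Strong convexity also gives

$$\ell_k(\phi)-\ell_k(\hat\phi)\ge\tfrac32H\|\phi-\hat\phi\|^2.$$

Now (7) with $y=\hat\phi$ yields

$$\langle G_k(\phi),\phi-\hat\phi\rangle\ge c(\phi)\big(H\|\phi-\hat\phi\|^2-\delta\big).$$

Multiplying by $2H$ proves (8). ∎

## C PROOF OF THEOREM 4

We use the following standard facts; see Bakry et al. (2014).

- By Gaussian isoperimetry, an $L$-Lipschitz function of a standard Gaussian vector has the law of a nondecreasing $L$-Lipschitz function of one standard normal variable. It is also sub-Gaussian with variance proxy $L^2$.
- If $\mu\propto e^{-W}$ with $\nabla^2W\succeq\alpha I$, then $\mathrm{Var}_\mu(g)\le\mu[|\nabla g|^2]/\alpha$ (Poincaré), and $W_2^2(\mu',\mu)\le2\,\mathrm{KL}(\mu'\|\mu)/\alpha$ for all $\mu'$ (Talagrand).

Set

$$\mathcal R=\{\|\phi\|\le R\sqrt d,\ s\ge s_0\},\qquad\Phi=\{\|\phi\|\le2R\sqrt d,\ s\ge s_0/2\}.$$

Step 3 chooses $R$ and $s_0$ in terms of $B$. Until then, $C$ and $d_0$ may depend on them. With $z=m+s\epsilon$,

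$$f=-U(z)+d\log s+\tfrac12|\epsilon|^2+\text{const},\qquad\nabla f=\Big(-\nabla U(z),\ \frac{\sqrt d}s-\frac{\epsilon\cdot\nabla U(z)}{\sqrt d}\Big).$$

The regularity assumptions of Section 2.1 hold. Differentiating (2) under the integral over $z_1,\dots,z_k$ shows that $G_k$ is $C^1$.

**Step 1: curvature.** Take $\nu=2\log d$. Assumption 1(b) holds with

$$\mathsf H(\epsilon)=B(1+|\epsilon|^2/d)+4/s_0^2.$$

Gaussian concentration and a union bound give

$$\mathbb P\big(\max_i|\epsilon_i|>\sqrt d+\sqrt{2\log k}+t\big)\le e^{-t^2/2}.\tag{11}$$

Hence $\|\max_i|\epsilon_i|^2\|_{2\nu}\le Cd$, and any sufficiently large constant $H$ is admissible. By (3), we also have $\|\nabla\ell_k\|\le C\sqrt d$ on $\Phi$.

**Step 2: the gap.** Let $N_{(1)}\ge N_{(2)}$ be the top two of $k$ independent standard normals, with common density $\varphi$ and distribution function $F$. For $t\ge0$,

$$\mathbb P(N_{(1)}-N_{(2)}>t)=k\int\varphi(u+t)F(u)^{k-1}du=e^{-t^2/2}\,\mathbb E e^{-tN_{(1)}}\le e^{-t\,\mathbb EN_{(1)}}.$$

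The last step uses that the maximum is $1$-Lipschitz. Since $\mathbb EN_{(1)}\ge\sqrt{\log k}/C$,

$$\|N_{(1)}-N_{(2)}\|_\nu\le C\nu/\sqrt{\log k}.$$

On $\Phi$ we have $|\nabla_\epsilon f|\le C(\sqrt d+|\epsilon|)$. By (11), all $\epsilon_i$ lie in a centred ball of radius $C\sqrt d$, except on an event of probability at most $e^{-d}$. Extend $f(\phi,\cdot)$ from this ball to a $C\sqrt d$-Lipschitz function on $\mathbb R^d$. By isoperimetry, the top gap of the extension has $\nu$-norm at most $C\nu\sqrt{d/\log k}$.

On the exceptional event, use $\Gamma\le C(d+\max_i|\epsilon_i|^2)$. By Cauchy-Schwarz, this event contributes at most $Cd\,e^{-d/(2\nu)}\le C$ to $\|\Gamma\|_\nu$. Thus Assumption 1(a) holds with

$$\gamma=C\log d\,\sqrt{d/\log k}.$$

For large $d$, $112\gamma\log(ek)\le d^2=e^\nu$. So Assumption 1 holds with $\delta\le C\delta_d$. Also $c\ge1/d$ for large $d$.

**Step 3: invariance.** By Theorem 1, $G_k/c=\mu[\nabla f]$, where $\mu$ is the probability law with density

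$$k\,\mathbb E[a(\bar w_1)\mid\epsilon_1=\epsilon]/c\ \le\ kd\ \le\ e^{2Bd}$$

relative to $\mathcal N(0,I)$. We claim that any law with density at most $e^{2Bd}$ satisfies

$$\mu[|\epsilon|^2]\le C_1d,\qquad\mu[|z|^2]\ge\|\phi\|^2/C_1,\tag{12}$$

where $C_1$ depends only on $B$. The first bound follows as in (11).

For the second, let $\eta\le1/4$. The ball $\{|z|\le\eta\|\phi\|\}$ has volume at most $(2\pi e\eta^2\|\phi\|^2/d)^{d/2}$. There are two cases.

- If $ds^2\ge\|\phi\|^2/4$, the density $q_\phi$ is at most $(2d/(\pi\|\phi\|^2))^{d/2}$.
- Otherwise the ball is at distance at least $\|\phi\|/2$ from $m$. Maximizing over $s$ shows that $q_\phi\le(2d/(\pi e\|\phi\|^2))^{d/2}$ on the ball.

In both cases the ball has $q_\phi$-probability at most $(4\eta)^d$. Taking $\eta=e^{-2B}/8$ makes its $\mu$-probability at most $1/2$, which proves (12).

Now $\langle\phi,\nabla f\rangle=d-z\cdot\nabla U(z)$, so

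$$\langle\phi,G_k\rangle/c\le(1+B)d-\|\phi\|^2/(BC_1).$$

This is negative on $\|\phi\|=R\sqrt d$ for every sufficiently large $R\ge B$. By (12), the last coordinate of $G_k/c$ is at least $\sqrt d\,(1/s-C_2)$ on $\mathcal R$, where $C_2$ depends only on $B$ and $R$. This is positive at $s=s_0$ for every sufficiently small $s_0\le1/B$. The field thus points strictly into $\mathcal R$, and the flow stays there.

**Step 4: conclusions.** By the definition of $\hat\phi$,

$$H\|\phi-\hat\phi\|^2\le\ell_k(\phi)-\ell_k(\hat\phi)\le C\sqrt d\,\|\phi-\hat\phi\|.$$

A large constant $H$ therefore makes $\hat\phi$ interior to $\Phi$ for all $\phi\in\mathcal R$. This proves (i).

The first claim of (ii) is (8). For the second, integrate (8) along the flow. The oscillation of $M$ on $\Phi$ is at most that of $\ell_k$, which is at most $Cd$. Also $\int_0^Tc\,dt\ge T/(112\gamma)$ and $\gamma\le C\delta_d$. Since $\nabla M(\phi)=\nabla\ell_k(\hat\phi)=2H(\phi-\hat\phi)$, the stated bound follows.

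For (iii), Talagrand's inequality couples $\epsilon\sim\mu$ with $\epsilon'\sim\mathcal N(0,I)$ so that $\mathbb E|\epsilon-\epsilon'|^2\le2\log(kd)$. Moreover,

$$\|\nabla f(\phi,\epsilon)-\nabla f(\phi,\epsilon')\|\le C\Big(1+\frac{|\epsilon|+|\epsilon'|}{\sqrt d}\Big)|\epsilon-\epsilon'|.$$

Cauchy-Schwarz and (12) finish the proof. ∎

## D PROOF OF THEOREM 5

### D.1 The Rényi Objectives

Let $\mu\propto e^{-W}$ with $\alpha I\preceq\nabla^2W\preceq\alpha'I$. With moments taken under $\mu$,

$$\frac d{\alpha'}\le\operatorname{tr}\mathrm{Cov}(z)\le\frac d\alpha,\qquad\mathrm{Var}(g)\le\frac1\alpha\Big(|\mathbb E\nabla g|^2+\frac12\mathbb E|\nabla g-\mathbb E\nabla g|^2\Big).\tag{13}$$

The upper trace bound is the Poincaré inequality. The lower one follows by Cauchy-Schwarz from $d=\mathbb E[(z-\mathbb Ez)\cdot\nabla W]$ and $\mathbb E|\nabla W|^2=\mathbb E\Delta W\le d\alpha'$.

For the variance bound we recall the argument of Cordero-Erausquin et al. (2004). Let $\mathcal L=\Delta-\nabla W\cdot\nabla$ and $\psi\in C_c^\infty$. Bochner's identity, and the Poincaré inequality applied to each $\partial_j\psi$, give

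$$\mathbb E(\mathcal L\psi)^2\ge\mathbb E\|\nabla^2\psi\|_{\rm HS}^2+\alpha\mathbb E|\nabla\psi|^2\ge\alpha\big(|\mathbb E\nabla\psi|^2+2\,\mathbb E|\nabla\psi-\mathbb E\nabla\psi|^2\big).$$

Apply Cauchy-Schwarz to $-\mathbb E[g\mathcal L\psi]=\mathbb E[\nabla g\cdot\nabla\psi]$, separating means from fluctuations. The bound follows because the functions $\mathcal L\psi$ are dense among centred functions in $L^2(\mu)$.

**Lemma 8.** *For $b\in(0,1]$, $D_b$ has a unique stationary point $\phi^{(b)}$, which is its global minimizer and is continuous in $b$. The set $\mathcal R$ can be chosen to contain every $\phi^{(b)}$. If $b\ge\beta_0>0$ and $\phi,y\in\mathcal R$, then*

$$D_b(y)\le D_b(\phi)\quad\Longrightarrow\quad\|y-\phi\|\le C\|\nabla D_b(\phi)\|,\tag{14}$$

*where $C$ depends only on $B$ and $\beta_0$.*

*Proof.* The law $\pi_{b,\phi}$ satisfies (13) with

$$\alpha=b/B+(1-b)/s^2,\qquad\alpha'=bB+(1-b)/s^2.$$

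Under this law, let $\zeta=z-m$ have mean $\bar\zeta$, and put $v=\operatorname{tr}\mathrm{Cov}(\zeta)$. Use coordinates $(m,\lambda)$ with $\lambda=\log s$. In the direction $(u,\tau)$, the first two derivatives of $\log q_\phi$ are

$$g_1=\frac{u\cdot\zeta+\tau|\zeta|^2}{s^2}-d\tau,\qquad g_2=-\frac{|u|^2+4\tau u\cdot\zeta+2\tau^2|\zeta|^2}{s^2}.$$

The second derivative of $D_b$ in this direction is $D_b''=-\mathbb Eg_2-(1-b)\mathrm{Var}(g_1)$. Put

$$N=|u+2\tau\bar\zeta|^2+2\tau^2v,\qquad\kappa=b/(B\alpha).$$

Then $-\mathbb Eg_2=(N-2\tau^2|\bar\zeta|^2)/s^2$, and (13) gives $\mathrm{Var}(g_1)\le N/(\alpha s^4)$. Hence

$$\frac{\kappa N-2\tau^2|\bar\zeta|^2}{s^2}\le D_b''\le\frac N{s^2}.\tag{15}$$

*Uniqueness.* Taking $\tau=0$ shows that $D_b$ is strongly convex in $m$. Let $m(\lambda)$ be the minimizer for fixed $\lambda$, and let $P(\lambda)$ be the minimum. At $(m(\lambda),\lambda)$ we have $\bar\zeta=0$. Also $P''(\lambda)$ is the minimum over $u$ of $D_b''$ in the direction $(u,1)$, attained at $u=m'(\lambda)$. By (15),

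$$\frac{\kappa(|m'(\lambda)|^2+2v)}{s^2}\le P''(\lambda)\le\frac{2v}{s^2}.\tag{16}$$

So $P$ is strictly convex, and $D_b$ has at most one stationary point. A global minimizer exists: as $\phi$ leaves compact sets, the total variation distance between $q_\phi$ and $\pi$ tends to one, so $D_b\to\infty$.

*Location.* At the stationary point, $\bar\zeta=0$ and $v=ds^2$. The trace bounds in (13) then give $1/B\le s^2\le B$. Integration by parts gives $\pi_{b,\phi}[\nabla U]=0$, so $|\nabla U(m)|\le B\sqrt v$. Strong convexity of $U$ gives $|m|\le C\sqrt d$. Step 3 of Appendix C therefore allows us to choose $\mathcal R$ to contain all $\phi^{(b)}$. Continuity in $b$ follows from compactness, uniqueness, and continuity of the stationarity equation.

*Sublevel sets.* Now let $b\ge\beta_0$ and $s_0\le s\le R$. Then $\kappa\ge1/C$ and $d/C\le v\le Cd$. So (16) gives $P''\ge d/C$ and $|m'(\lambda)|\le C\sqrt d$. Where $|m|\le C\sqrt d$, (15) gives $|D_b''|\le C(|u|^2+d\tau^2)$.

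Let $\phi$ have coordinates $(m,\lambda)$, and put $g=\|\nabla D_b(\phi)\|\le C\sqrt d$. Strong convexity in $m$ and the last Hessian bound give

$$|m-m(\lambda)|\le Cg,\qquad D_b(\phi)\le P(\lambda)+Cg^2,\qquad|P'(\lambda)|\le C\sqrt d\,g.$$

If $y$ has coordinates $(m_y,\lambda+\tau)$, then

$$D_b(y)\ge P(\lambda)-C\sqrt d\,g|\tau|+\frac{d\tau^2+|m_y-m(\lambda+\tau)|^2}C.$$

Thus $D_b(y)\le D_b(\phi)$ forces $d\tau^2+|m_y-m(\lambda+\tau)|^2\le Cg^2$. Together with the bounds on $|m'(\lambda)|$ and $|m-m(\lambda)|$, this proves (14). ∎

### D.2 Proof of Part (i)

Rescaling $p$ does not change $G_k$, so assume $p=\pi$. Fix $\phi\in\mathcal R$ and drop it from the notation. Put $K=\log k$, $L=\log w$ and $\Lambda(b)=\log q[e^{bL}]$. Then

$$I(b):=\mathrm{KL}(\pi_b\|q)=b\Lambda'(b)-\Lambda(b),\qquad I'(b)=b\,\mathrm{Var}_{\pi_b}(L).$$

The laws $\pi_b$ are uniformly strongly log-concave, with $\pi_b[|z|^2]\le Cd$. Also $|\nabla L|\le C(|z|+\sqrt d)$. The Poincaré inequality gives $\mathrm{Var}_{\pi_b}(L)\le\sigma^2:=Cd$, and so $I(b)\le\sigma^2b^2/2$.

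Define

$$V_K=\min_{0<b\le1}\frac{\Lambda(b)+(1-b)K}b.\tag{17}$$

The function being minimized has derivative $(I(b)-K)/b^2$, and $I$ is either strictly increasing or identically zero. Its unique minimizer is therefore $\beta=\beta(\phi)$. Checking the cases $\beta<1$ and $\beta=1$ gives $V_K=\Lambda'(\beta)-I(\beta)$.

We first show that

$$\ell_k\ge V_K-C\sqrt d.\tag{18}$$

Let $K'=K-2\sigma-3$, which is at least $K/2$ for large $d$. Let $\beta'$ be the minimizer in (17) for $K'$. Since $I(b)\le\sigma^2b^2/2$ and $K\ge d/B$, we have $\beta\ge\beta'\ge\beta_0$ for a constant $\beta_0>0$. Evaluating (17) at $\beta'$ gives

$$V_K\le V_{K'}+(2\sigma+3)/\beta_0.$$

Let $E=\{|L-\Lambda'(\beta')|\le2\sigma\}$. Chebyshev's inequality gives $\pi_{\beta'}(E)\ge3/4$, so

$$q(E)=\pi_{\beta'}\big[e^{\Lambda(\beta')-\beta'L}1_E\big]\ge\tfrac34e^{-I(\beta')-2\sigma}\ge\tfrac34e^3/k.$$

By Chebyshev's inequality again, with probability at least $1/2$ there are at least $kq(E)/2$ particles in $E$. On that event,

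$$\hat\ell_k\ge\log(q(E)/2)+\Lambda'(\beta')-2\sigma\ge V_{K'}-4\sigma-1.$$

Lemma 7 and Appendix C give $\mathbb E|\hat\ell_k-\ell_k|\le C\log^2d$, and (18) follows.

Next, $\tilde q\le kq$, so $\mathrm{KL}(\tilde q\|q)\le K$. It is also known that $\mathrm{KL}(\tilde q\|\pi)\le-\ell_k$ (Domke and Sheldon, 2018). Indeed, the joint law $\bar w_i\prod_jq(z_j)$ of the particles and the selected index has density $e^{-\hat\ell_k}$ relative to $k^{-1}\pi(z_i)\prod_{j\ne i}q(z_j)$, and data processing applies. Therefore

$$\mathrm{KL}(\tilde q\|\pi_\beta)=(1-\beta)\mathrm{KL}(\tilde q\|q)+\beta\,\mathrm{KL}(\tilde q\|\pi)+\Lambda(\beta)\le\beta(V_K-\ell_k)\le C\sqrt d.$$

Talagrand's inequality gives $W_2(\tilde q,\pi_\beta)\le Cd^{1/4}$. The score is

$$\nabla_\phi\log q=\Big(\frac{z-m}{s^2},\ \frac{|z-m|^2-ds^2}{\sqrt d\,s^3}\Big),$$

and both laws have second moments $O(d)$. An optimal coupling and Cauchy-Schwarz give

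$$\|G_k+\nabla D_\beta\|\le\xi:=Cd^{1/4}.\tag{19}$$

This proves (i). ∎

### D.3 Proof of Parts (ii) and (iii)

By (17), $-V_K(\phi)=\max_{0<b\le1}\frac{1-b}b(D_b(\phi)-K)$. Define

$$\Psi(\phi)=-V_K(\phi)+\min\{0,\,D_1(\phi)-K\}.$$

On $\mathcal R$ the optimizer $\beta(\phi)$ is unique and lies in $[\beta_0,1]$, so both $\beta$ and $\Psi$ are continuous. There are two regimes.

- If $D_1(\phi)>K$, then $\beta=\beta(\phi)<1$ and $\Psi(\phi)=\frac{1-\beta}\beta(D_\beta(\phi)-K)>0$.
- If $D_1(\phi)\le K$, then $\beta(\phi)=1$ and $\Psi(\phi)=D_1(\phi)-K\le0$.

We claim that

$$\Psi(y)\le\Psi(\phi)\quad\Longrightarrow\quad D_{\beta(\phi)}(y)\le D_{\beta(\phi)}(\phi).\tag{20}$$

If $\phi$ is in the second regime, so is $y$, and the claim is immediate. In the first regime it follows from

$$\tfrac{1-\beta}\beta(D_\beta(y)-K)\le-V_K(y)=\max\{\Psi(y),0\}\le\Psi(\phi).$$

**Part (ii).** The left side of (9) is continuous in $b$, is at most $\sigma^2b^2/2$, and equals $\min D_1$ at $b=1$. Hence (9) has a solution in $(0,1)$ when $K<\min D_1$.

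In either case of (ii), the point $\phi_*=\phi^{(\beta_*)}$ satisfies $\beta(\phi_*)=\beta_*$. By (20) and Lemma 8, any such point is the unique minimizer of $\Psi$ on $\mathcal R$. So $\phi_*$ is unique, and therefore so is $\beta_*$.

**Part (iii).** Write $g(\phi)$ for $\nabla D_b(\phi)$ evaluated at $b=\beta(\phi)$, and let

$$\mathcal S=\{\phi\in\mathcal R:\ \|g(\phi)\|\le2\xi\}.$$

This set is compact and contains $\phi_*$. Let $\phi^\circ$ maximize $\Psi$ on $\mathcal S$, and put

$$\mathcal A=\{y\in\mathcal R:\ \Psi(y)\le\Psi(\phi^\circ)\}\supset\mathcal S.$$

By (20) and (14), every point of $\mathcal A$ is within $C\xi$ of $\phi^\circ$. Since $\phi_*\in\mathcal A$, every point of $\mathcal A$ is within $2C\xi$ of $\phi_*$.

On $\mathcal R\setminus\mathcal S$, (19) gives $\langle g,G_k\rangle\le-\|g\|^2+\xi\|g\|<0$. It follows that $\Psi$ strictly decreases along the flow there.

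- Where $D_1>K$, Danskin's theorem gives $\nabla\Psi=\frac{1-\beta}\beta g$.
- Where $D_1<K$, we have $\nabla\Psi=g$.
- Where $D_1=K$, we have $g=\nabla D_1$, so the flow crosses from $\Psi>0$ to $\Psi<0$.

Thus the continuous function $\max\{\Psi,\Psi(\phi^\circ)\}$ is nonincreasing along the flow, and strictly decreasing outside $\mathcal A$. The trajectory stays in the compact set $\mathcal R$, so its limit set is invariant and this function is constant on it. The limit set must therefore lie in $\mathcal A$. Hence

$$\limsup_{t\to\infty}\|\phi_t-\phi_*\|\le Cd^{1/4}.\qquad∎$$
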